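\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}

\title{Age of Gossip in Reciprocal Networks \\ with Self-Regulated Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a gossip network of $n$ nodes in which several nodes can sense the same source, and ask who should sample it and when. Our benchmark is a clairvoyant scheduler, which controls all nodes and knows all past and future transmissions. We show that nodes which watch only their own age of information (AoI) come within constant factors of this benchmark on every reciprocal network, i.e., every network of independent Poisson links with equal rates in the two directions. Given a common clock and a long-run average AoI target at each sensing node, a local rule meets all targets. For small $\epsilon$, it samples at most $O(\epsilon^{-1}\log\epsilon^{-1})$ times as often as any scheduler whose ages are $2+\epsilon$ times smaller than the targets. It samples no more often than any scheduler whose ages are $24$ times smaller. In the worst case over networks and targets, no causal policy can improve the factor $2$, even with central control and any constant multiple of the sampling rate. If opposite link rates may differ by a factor $\kappa$, the sharp factor is $1+\kappa$. When the objective is weighted AoI plus the number of samples, sampling at a rate proportional to one's own age is within a factor $6$ of the benchmark on reciprocal networks, over every horizon, up to an additive $n$. Finally, for ring and line networks with fixed link rate $\eta$ and total sampling rate $\Lambda$, the minimum average AoI over all policies is $(\frac{5}{3\sqrt6}+o(1))\sqrt{n/(\eta\Lambda)}$. It is attained asymptotically by about $\sqrt{2n\Lambda/(3\eta)}$ periodic sensing nodes.
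\end{abstract}

\section{Introduction}
Suppose that a group of devices track the same time-varying quantity. A device can refresh its knowledge in two ways. It can measure the quantity, at a cost, or it can wait for a neighbor to pass on a recent measurement. The freshness of its knowledge is described by the age of information (AoI) \cite{kaul}, the time since the measurement that it holds was taken. One measurement can serve many devices, so the group should not measure too often. However, a device that knows nothing about the network cannot tell how many others depend on it, or whether a fresh packet is already on its way.

The age of gossip was analyzed in \cite{yates} for a single source node that updates the network at Poisson times. Its scaling is known for rings \cite{buyukates} and grids \cite{grid}, and for bounded degree graphs through first passage percolation \cite{mm}; see \cite{survey} for a survey. Khojastepour, Mortaheb and Ulukus \cite{views} replaced the source node by several \emph{sensing nodes}, each of which samples the source and also takes part in gossip. They showed that distributed sensing retains the $O(\log n)$ and $O(\sqrt n)$ version ages of fully connected and ring networks, and that $O(\sqrt n)$ well-spread sensing nodes are enough on a ring. In their model, the sampling rates are given. This leaves two questions: how good can distributed sensing be, and can a network find a good sensing policy by itself?

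Existing work on the choice of updates is centralized. In \cite{mitra}, a source learns an allocation of Poisson rates from the ages reported by all nodes. In \cite{hasan}, a transmitter observes the state of a slotted fully connected network, and its optimal policy is shown to have a threshold structure. We do not know of an earlier sensing rule with a guarantee against unrestricted policies on general topologies.

In this paper, we exploit a feature of the model in \cite{views}: a sensing node also listens, so its own age tells it whether the others are sensing enough. This feedback must be used with care. For instance, in a fully connected network with fast links, all nodes usually hold the same packet. If each one samples when its age reaches a common threshold, then $n$ samples are taken where one would do.

We measure our rules against \emph{clairvoyant} policies, which are centralized and know all future transmissions. Assume that the rates of opposite links differ by a factor of at most $\kappa$. We give a local rule, using a common clock, that meets a prescribed long-run age target at every sensing node. For each $\epsilon>0$, its total sampling rate is within a factor depending only on $\epsilon$ of that of any clairvoyant policy whose ages are $(1+\epsilon)(1+\kappa)$ times smaller (Theorem~\ref{thm:debt}). No causal policy has such a guarantee on all these networks with a factor below $1+\kappa$ (Theorem~\ref{thm:lower}). For weighted age plus sampling cost, a memoryless rule is within a factor $2(1+2\kappa)$ of the clairvoyant optimum, up to an additive $n$ (Theorem~\ref{thm:cost}). Neither rule adds any message to the gossip, or needs to know $n$, $\kappa$ or the topology. For the ring and line networks of \cite{views}, we also find the optimum over all policies to first order (Theorem~\ref{thm:ring}).

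Several of our tools have precedents. We reverse time as in \cite{mm}, and we use the age debt of \cite{debt}. The loss of a factor $2$ through a packing argument is familiar from the $k$-center problem \cite{hs}. The memoryless rule is an analogue of the online facility location rule of \cite{meyerson}, and its analysis adapts the radii of \cite{mp} and the cost shares of \cite{pt}. Those results concern a fixed metric. Here, the routes are random, they point forward in time, and the benchmark can select the lucky ones. The ring proof follows the side-counting method of Fejes T\'oth \cite{ft}, with staircase cells as in \cite{jan}. Its constant appears for lattice arrangements in the study of double-loop networks \cite{wc}.

Section~\ref{sec:prelim} defines the model and the policies. In Section~\ref{sec:bound}, we derive a lower bound on the sampling rate of any policy. Section~\ref{sec:debt} turns this bound into a local rule, and Section~\ref{sec:lower} shows that the resulting factor is optimal. Section~\ref{sec:cost} treats sampling costs, and Section~\ref{sec:ring} treats ring and line networks.

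\section{Preliminaries}\label{sec:prelim}
The set of nodes is $\mathcal N=\{1,\ldots,n\}$. For $i\ne j$, the link from $i$ to $j$ is activated at the points of a Poisson point process (PPP) of rate $\lambda_{ij}$. These processes are independent, and we define them on the whole time axis. At an activation, $j$ receives the packet of $i$ and keeps the packet with the later time stamp. For $\kappa\ge1$, we call the network \emph{$\kappa$-reciprocal} if
\begin{align}
\lambda_{ij}\le\kappa\lambda_{ji}\quad\text{for all } i\ne j,
\end{align}
and \emph{reciprocal} if this holds with $\kappa=1$. For example, if every node of an undirected graph splits the same total rate equally among its neighbors, then $\kappa$ is the largest ratio of the degrees of two adjacent nodes.

We write $(j,s)\to(i,t)$ if $s\le t$ and a sequence of activations at increasing times in $(s,t]$ leads from $j$ to $i$. The empty sequence is allowed when $j=i$. This relation is transitive.

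A \emph{policy} $\pi$ is a locally finite random set $\Xi\subset\mathcal N\times[0,\infty)$ of samples. All nodes start fresh, i.e., $(i,0)\in\Xi$ for all $i$. The age of node $i$ is
\begin{align}
\Delta_i(t)=t-\max\{s:(j,s)\in\Xi,\ (j,s)\to(i,t)\}.
\end{align}
With $N(T)$ the number of samples in $[0,T]$, the average age and the sampling rate are
\begin{align}
A_i^\pi&=\limsup_{T\to\infty}\frac1T\int_0^T\E[\Delta_i(t)]\,dt,\\
R^\pi&=\limsup_{T\to\infty}\frac{\E[N(T)]}{T}.
\end{align}
In general, $\Xi$ may depend on all activations in any way, and we use the word \emph{clairvoyant} to stress this. A policy is \emph{causal} if its decisions up to each time depend only on the activations up to that time and on independent randomness. Policies control the sampling only, not the links.

For $x=(i,t)$ and $u\ge0$, define the backward set
\begin{align}
B_x(u)=\{j:(j,t-u)\to x\}.
\end{align}
As a function of $u$, this is a Markov chain that starts from $\{i\}$ and adds a node $k$ to the current set $S$ at rate $\sum_{j\in S}\lambda_{kj}$. Its law does not depend on $t$, and $B_i$ denotes a chain with this law.

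In \cite{views}, each node $j$ samples according to an independent PPP, whose rate we denote by $\mu_j$. Write $\mu(S)=\sum_{j\in S}\mu_j$. The stationary age $D_i$ of node $i$ under such sampling satisfies
\begin{align}\label{eq:law}
\P(D_i>u)=\E\Big[\exp\Big(-\int_0^u\mu(B_i(v))\,dv\Big)\Big].
\end{align}
We put $d_i(\mu)=\E[D_i]$, and note that $d_i(\mu)\le1/\mu_i$.

The version age in \cite{views} counts the samples that are newer than the one a node holds. By optional stopping in reversed time, its mean is $\mu(\mathcal N)d_i(\mu)-1$ when $d_i(\mu)<\infty$. We use elapsed time instead, because a policy could make that count vanish by never sampling again. If versions are generated by a PPP of rate $\lambda_e$ that is independent of the links and the policy, as in \cite{yates}, then the average version age is $\lambda_eA_i^\pi$.

\section{Main Result}\label{sec:main}

\subsection{Derivation of a Bound on the Sampling Rate}\label{sec:bound}
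Let the network be $\kappa$-reciprocal. We first ask where else the information that reaches $x=(i,t)$ can go. Fix $u\ge0$. For $v\ge0$, let $F_{x,u}(v)$ be the set of nodes $k$ such that $(j,t-u)\to(k,t-u+v)$ for some $j\in B_x(u)$. Thus, we go backward from $x$ for a time $u$, and then forward for a time $v$.

The two trips cover the same time interval, but they use different links. The event $\{B_x(u)=S\}$ is determined by the links that point into $S$, because the backward chain only examines links that point into its current set. The forward growth from $S$ is determined by the links that point to nodes outside $S$, because the nodes of $S$ are already informed. Hence, given $B_x(u)=S$, the process $F_{x,u}$ is a Markov chain that starts from $S$ and adds $k$ to its current set $S'$ at rate $\sum_{j\in S'}\lambda_{jk}$. Given $B_i(u)=S$, the process $v\mapsto B_i(u+\kappa v)$ is a chain of the same kind, with $\kappa\lambda_{kj}$ in place of $\lambda_{jk}$. Since $\lambda_{jk}\le\kappa\lambda_{kj}$, thinning its clocks gives the following.

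\begin{proposition}\label{prop:reflect}
In a $\kappa$-reciprocal network, for every fixed $x=(i,t)$ and $u\ge0$, the processes $F_{x,u}$ and $B_i$ can be coupled so that $F_{x,u}(v)\subset B_i(u+\kappa v)$ for all $v\ge0$.
\end{proposition}

Now fix a policy $\pi$, a vector $\mu\ge0$ and $\delta\in(0,1)$. For each $i$ with $\mu_i>0$, let $b_i\ge A_i^\pi$ be positive and finite. We construct many disjoint regions of space and time in which $\pi$ has to sample.

At each node $i$, place \emph{probes} on the whole time axis according to a PPP of rate $\mu_i$, independently of the other nodes, the links and $\Xi$. The probes serve only the analysis. For $x=(i,t)$, let $\sigma_x$ be the infimum of $t-s$ over the points $(j,s)$ such that $(j,s)\to x$ and $(j,s)\to y$ for some probe $y$ strictly earlier than $t$. The \emph{private cone} of $x$ is
\begin{align}
\mathcal C_x=\{(j,s):(j,s)\to x,\ t-s<\sigma_x\}.
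\end{align}
A point of $\mathcal C_x$ leads to no probe earlier than $x$. The probes have distinct times almost surely, so their private cones are pairwise disjoint. Let $Y_x=|\Xi\cap\mathcal C_x|$, which depends only on the links, $\Xi$ and the probes before $x$. The Mecke formula for Poisson processes \cite[Thm.~4.1]{lp} then gives
\begin{align}\label{eq:packing}
\sum_i\mu_i\int_0^T\E[Y_{(i,t)}]\,dt\le\E[N(T)].
\end{align}

Next, we show that private cones are deep. Fix $i$ with $\mu_i>0$, and write $d=d_i(\mu)$. If $\sigma_x<u$, then there is a probe $(k,t-u+v)$ with $0\le v<u$ and $k\in F_{x,u}(v)$. By Proposition~\ref{prop:reflect}, \eqref{eq:law} and $\kappa\ge1$,
\begin{align}
\P(\sigma_x\ge u)&\ge\E\Big[\exp\Big(-\int_0^u\mu(B_i(u+\kappa v))\,dv\Big)\Big]\nonumber\\
&\ge\P\big(D_i>(1+\kappa)u\big).\label{eq:deep}
\end{align}
Under Poisson sampling, the age of $i$ at time $t$ exceeds $u+y$ only if its age at $t-u$ exceeds $y$ and no later sample reaches $(i,t)$. These two events are independent, so $\P(D_i>u+y)\le\P(D_i>u)\P(D_i>y)$. Integrating over $y$ shows that $g(u)=\E[(D_i-u)^+]$ satisfies $g\le-d\,g'$. Hence, $g(u)\le de^{-u/d}$. With $\bar d=d/(1+\kappa)$, this and \eqref{eq:deep} give
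\begin{align}\label{eq:trunc}
\E\big[\min\{\sigma_x,\bar d\ln(1/\delta)\}\big]\ge(1-\delta)\bar d.
\end{align}

Finally, we show that a deep cone contains many samples of $\pi$. For $h>0$, an integer $k\ge1$ and $t\ge kh$, we claim that
\begin{align}\label{eq:count}
\min\{\sigma_x,kh\}\le hY_x+\sum_{l=0}^{k-1}\Delta_i(t-lh),
\end{align}
where the ages are those under $\pi$. The left side is the sum over $l$ of $\min\{(\sigma_x-lh)^+,h\}$. Suppose that the $l$th term exceeds $\Delta_i(t-lh)$. Then the sample $(j,s)$ held by $i$ at time $t-lh$ satisfies $t-s<\sigma_x$ and $lh\le t-s<(l+1)h$. It lies in $\mathcal C_x$, and different values of $l$ give different samples. Each term is at most $h$, so \eqref{eq:count} follows.

Take $h=\bar d\ln(1/\delta)/k$, and put $r=(1-\delta)\bar d/b_i$. Averaging \eqref{eq:count} and using \eqref{eq:trunc}, we obtain
\begin{align}
\liminf_{T\to\infty}\frac1T\int_0^T\E[Y_{(i,t)}]\,dt\ge\frac{1-\delta}{\ln(1/\delta)}\,k\Big(1-\frac kr\Big).
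\end{align}
If $r>1$, let $k$ be an integer nearest to $r/2$. Then $k\ge1$ and $k(1-k/r)\ge(r^2-1)/(4r)\ge(r-1)/4$. If $r\le1$, the lower bound with $(r-1)/4$ in place of $k(1-k/r)$ is trivial. Substituting into \eqref{eq:packing} proves the next result.

\begin{proposition}\label{prop:packing}
Consider a $\kappa$-reciprocal network, a vector $\mu\ge0$ and $\delta\in(0,1)$. If a clairvoyant policy $\pi$ has $A_i^\pi\le b_i$, with $0<b_i<\infty$, whenever $\mu_i>0$, then
\begin{align}\label{eq:main}
\sum_{i:\mu_i>0}\mu_i\bigg(\frac{(1-\delta)d_i(\mu)}{(1+\kappa)b_i}-1\bigg)\le\frac{4\ln(1/\delta)}{1-\delta}\,R^\pi.
\end{align}
\end{proposition}

In words, if the nodes that sample under $\mu$ are still stale, then $\mu$ cannot be wasteful. Staleness is something that each node can check for itself.

\subsection{Sensing with Age Targets}\label{sec:debt}
Let $I\subset\mathcal N$ be the set of sensing nodes, and let each $i\in I$ have a target $a_i\in(0,\infty)$. The other nodes only relay. Time is divided into frames $[t_m,t_{m+1})$, $m\ge1$, with $t_1=0$ and lengths $L_m=m^{1/4}$. Node $i$ records its debt
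\begin{align}
Q_i^m=\int_0^{t_m}\big(\Delta_i(t)-a_i\big)\,dt.
\end{align}
Under the \emph{debt rule}, each $i\in I$ takes one sample at time $t_m$. It then samples during frame $m$ according to an independent PPP of rate
\begin{align}
\mu_i^m=\frac1{a_i}\,\varphi\Big(\frac{Q_i^m}{m}\Big),\qquad\varphi(y)=\min\{1,y^+\}.
\end{align}
We set $\mu_i^m=0$ for $i\notin I$. A node uses only its target, its own age and the common clock.

\begin{thm}\label{thm:debt}
In every $\kappa$-reciprocal network, the debt rule achieves $A_i\le a_i$ for all $i\in I$. Let $c>1$, and let $\pi$ be any clairvoyant policy, possibly sampling outside $I$, with
\begin{align}
A_i^\pi\le\frac{a_i}{c(1+\kappa)}\quad\text{for all }i\in I.
\end{align}
Then the sampling rate of the debt rule is at most $K(c)R^\pi$, where
\begin{align}
K(c)=\inf_{0<\delta<1-1/c}\ \frac{4\ln(1/\delta)}{(1-\delta)\big((1-\delta)c-1\big)}.
\end{align}
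In particular, $K(1+\epsilon)\le\frac{11}{\epsilon}\ln\frac4\epsilon$ for $0<\epsilon\le1$, and $K(12)<1$.
\end{thm}

\begin{proof}
Fix $i\in I$, and write $Q_m=Q_i^m$ and $Z_m=Q_{m+1}-Q_m$. During frame $m$, the age of $i$ is at most $L_m$. Hence, $Z_m^2\le Cm$ with $C=\max\{1,a_i^2\}$. Given the history $\mathcal F_m$ up to $t_m$, the age at time $t_m+u$ in this frame is distributed as $\min\{D_i,u\}$ under the rates $\mu^m$. Therefore,
\begin{align}\label{eq:drift}
\E[Z_m\mid\mathcal F_m]\le L_m\big(d_i(\mu^m)-a_i\big).
\end{align}
Note that $t_M\sim\frac45M^{5/4}$, so terms of order $M$ vanish in time averages. So does the contribution of an incomplete frame.

We first check the target. Let $W_m=(Q_m-m)^+$, so that $W_{m+1}^2\le(W_m+Z_m)^2$. If $W_m>0$, then $\mu_i^m=1/a_i$, and thus $d_i(\mu^m)\le a_i$. By \eqref{eq:drift}, $\E[W_mZ_m]\le0$. It follows that $\E[W_{M+1}^2]\le CM^2$. Hence, $\E[Q_{M+1}]\le O(M)$, which gives $A_i\le a_i$.

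We next show that, on average, a node samples only when it is stale. Let $\Phi_m(q)=\int_0^q\varphi(y/m)\,dy$. This function is nonnegative, it is nonincreasing in $m$, and its derivative is $1/m$-Lipschitz. Thus,
\begin{align}
\Phi_{m+1}(Q_{m+1})\le\Phi_m(Q_m)+a_i\mu_i^mZ_m+\frac C2.
\end{align}
Sum over $m\le M$, take expectations, and use \eqref{eq:drift} and $\Phi_1(Q_1)=0$. Then divide by $a_i^2$ and sum over $i\in I$. With $U_M=\sum_{m\le M}L_m\E[\mu^m(\mathcal N)]$, the result is
\begin{align}\label{eq:slack}
\sum_{m\le M}L_m\,\E\bigg[\sum_{i:\mu_i^m>0}\frac{\mu_i^md_i(\mu^m)}{a_i}\bigg]\ge U_M-O(M).
\end{align}

Proposition~\ref{prop:packing} holds for every deterministic vector, so it applies to each possible value of $\mu^m$, with $b_i=a_i/(c(1+\kappa))$. Multiply \eqref{eq:main} by $L_m$, take expectations and sum. By \eqref{eq:slack},
\begin{align}
\big((1-\delta)c-1\big)U_M\le\frac{4\ln(1/\delta)}{1-\delta}R^\pi t_{M+1}+O(M).
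\end{align}
The expected number of samples in the first $M$ frames is at most $U_M+nM$, which proves the bound on the rate. For the two special cases, take $\delta=\epsilon/(2+2\epsilon)$ and $\delta=1/4$, respectively.
\end{proof}

We make three remarks. First, the guarantee holds at all sensing nodes simultaneously. With $I=\mathcal N$ and equal targets, it bounds the worst single-node age, the criterion used in \cite{views}. Second, the errors at time $T$ are $O(T^{-1/5})$, with constants that depend on $n$ and the targets. We do not claim fast convergence. Third, targets are allowed only at nodes that can sense. The next example shows that this restriction is needed.

\begin{example}
Take a star with all link rates equal to $1/(n-1)$, in which only the leaves can sample. A clairvoyant policy samples at a leaf just before that leaf transmits. It has rate $1$, and gives the center an average age arbitrarily close to $1$. Under a causal policy of rate $R$, a sample reaches the center within time $H$ with probability at most $H/(n-1)$. The age of the center is then at most $H$ for a fraction of time at most $RH^2/(n-1)$, so its average is $\Omega(\sqrt{n/R})$.
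\end{example}

\subsection{Optimality of the Factor $1+\kappa$}\label{sec:lower}
The factor $1+\kappa$ is not a consequence of making decisions locally. It is forced on any policy that cannot see the future.

\begin{thm}\label{thm:lower}
Let $\kappa\ge1$, $K\ge1$ and $0<\theta<1+\kappa$. There are a $\kappa$-reciprocal network, a set $I$ of nodes, a number $b>0$ and a clairvoyant policy $\pi$ of finite rate, with $A_i^\pi\le b$ for all $i\in I$, such that the following holds. Every causal policy of rate at most $KR^\pi$, even one that knows the network and can sample anywhere, has $A_i>\theta b$ for some $i\in I$.
\end{thm}

\begin{proof}
Choose $\epsilon\in(0,1/4)$ so that $H=1+\kappa-4\epsilon$ and $b=1+3\epsilon$ satisfy $(1-\epsilon)H>\theta b$. Choose an integer $m\ge4HK/\epsilon^2$, and put
\begin{align}
\gamma=\frac1{mH},\qquad p=\Big(\frac{1-e^{-\gamma\epsilon}}2\Big)^m.
\end{align}
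Choose $J$ with $(1-p)^J\le1/m$. A large integer $\ell$ is chosen last.

The network has $m$ \emph{terminals}, which form $I$, and $J$ \emph{hubs}. For each hub and each terminal, there is a separate path of $\ell$ links from the hub to a node that we call a \emph{port}. Its links have rate $\ell$ toward the port and rate $\ell/\kappa$ toward the hub. The port and the terminal are linked at rate $\gamma$ in both directions. By the law of large numbers, the time to cross a path tends in probability to $1$ toward the port, and to $\kappa$ toward the hub, as $\ell\to\infty$.

The clairvoyant policy acts at the multiples $s$ of $\epsilon$. Call a hub \emph{lucky} if a sample taken there at time $s$ crosses all $m$ of its paths by time $s+1+\epsilon$, and each of its ports transmits to its terminal during $(s+1+\epsilon,s+1+2\epsilon]$. For large $\ell$, the hubs are lucky independently, each with probability at least $p$. The policy samples at one lucky hub if there is one, and at all terminals otherwise. The age of every terminal is then always at most $b$, and $R^\pi\le(1+m(1-p)^J)/\epsilon\le2/\epsilon$.

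Now fix any node $j$ and time $s$. We claim that, for large $\ell$, the expected number of terminals reached from $(j,s)$ by time $s+H$ is at most $2$. Consider the starting times $s,s+\epsilon,s+2\epsilon,\ldots$ in $[s,s+H]$. Let $\mathcal E$ be the event that, from each of them, crossing any path takes more than $1-\epsilon$ toward the port and more than $\kappa-\epsilon$ toward the hub. The number of conditions does not depend on $\ell$, so $\P(\mathcal E)\ge1-1/m$ for large $\ell$.

Starting later never gives an earlier arrival. Hence, on $\mathcal E$, crossings that start at any time in $[s,s+H]$ take more than $1-2\epsilon$ and $\kappa-2\epsilon$, respectively. A route between two terminals contains a crossing of each type, so no such route fits in $[s,s+H]$. On $\mathcal E$, a terminal $j$ therefore reaches only itself. Any other $j$ belongs to the paths of a single hub, and can reach a terminal only directly from a port of that hub. These $m$ ports make $m\gamma H=1$ transmissions to terminals on average. The complement of $\mathcal E$ adds at most $m\cdot(1/m)=1$, and the claim follows.

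Under a causal policy, the strong Markov property lets us apply the claim to each sample. A sample keeps a terminal at age at most $H$ for a time at most $H$, and only if it arrives within time $H$. Thus,
\begin{align}
\sum_{i\in I}\int_0^T\P(\Delta_i(t)\le H)\,dt\le2H\,\E[N(T)].
\end{align}
If the rate is at most $2K/\epsilon$, then $\sum_{i\in I}A_i\ge H(m-4HK/\epsilon)\ge m(1-\epsilon)H>m\theta b$.
\end{proof}

Since $\kappa$ is arbitrary, no constant factor is possible for general directed networks.

\subsection{Sensing with a Sampling Cost}\label{sec:cost}
Suppose now that each sample costs one unit, and that node $i$ pays $w_i\ge0$ per unit of age per unit of time. Nodes that cannot sense have $w_i=0$. The cost over a horizon $T$ is
\begin{align}
J_T^\pi=\E\bigg[N(T)+\sum_iw_i\int_0^T\Delta_i(t)\,dt\bigg].
\end{align}
Under the \emph{proportional rule}, node $i$ samples at the instantaneous rate $w_i\Delta_i(t)$. This rule has no frames and no learning period.

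\begin{thm}\label{thm:cost}
In every $\kappa$-reciprocal network, for every $T>0$ and every clairvoyant policy $\pi$, the cost of the proportional rule is at most $2(1+2\kappa)J_T^\pi+n$.
\end{thm}

\begin{proof}
Let $w(S)=\sum_{j\in S}w_j$. Only nodes $i$ with $w_i>0$ need to be considered. For $x=(i,t)$, define
\begin{align}
G_x(u)=\int_0^uw(B_x(v))(u-v)\,dv,\qquad r_x=G_x^{-1}(1).
\end{align}
We write $G_i$ and $r_i$ for the same quantities built from $B_i$.

To realize the rule, give each node $k$ an independent unit rate PPP of points $(s,y)$ in $[0,\infty)^2$. The node samples at time $s$ when $y\le w_k\Delta_k(s^-)$. Suppose that $\Delta_i(t)>u$. For every $v<u$ and $k\in B_x(v)$, node $k$ does not sample at time $t-v$, and its age just before that time exceeds $u-v$. So its PPP has no point $(t-v,y)$ with $y\le w_k(u-v)$. These empty regions are determined by the links and have total area $G_x(u)$. Given the links, $\Delta_i(t)$ is therefore stochastically dominated by $G_x^{-1}(\xi)$, where $\xi$ is a unit exponential variable. Since $G_x^{-1}$ is concave, $\E[\Delta_i(t)]\le\E[r_i]$. Apart from the $n$ initial samples, the expected sampling cost of the rule equals its expected age cost. Its total cost is thus at most
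\begin{align}\label{eq:upper}
n+2T\sum_iw_i\E[r_i].
\end{align}

For the lower bound, consider a point $p=(j,s)$. Let $F_p(v)=\{k:p\to(k,s+v)\}$, and let $\rho_p$ solve
\begin{align}\label{eq:rho}
\int_0^{\rho_p}w(F_p(v))(\rho_p-v)\,dv=1.
\end{align}
We set $\rho_p=\infty$ if $p$ reaches no node of positive weight. Define
\begin{align}
\alpha_x=\inf_{p=(j,s)\to x}\max\{t-s,\rho_p\}.
\end{align}
If $i$ holds the sample $p$ of $\pi$ at time $t$, then $\alpha_x\le\Delta_i(t)+(\rho_p-(t-s))^+$. Multiply by $w_i$, sum over $i$ and integrate over $t$. By \eqref{eq:rho}, each sample contributes at most $1$ through the last term. The law of $\alpha_{(i,t)}$ does not depend on $t$, so
\begin{align}\label{eq:dual}
J_T^\pi\ge T\sum_iw_i\E[\alpha_{(i,0)}].
\end{align}

Suppose that $\alpha_x<u$. Then some $p=(j,s)\to x$ has $t-s<u$ and $\rho_p<u$. For this point, $j\in B_x(u)$ and $F_p(v)\subset F_{x,u}(u+v)$. Hence,
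\begin{align}
\int_0^uw\big(F_{x,u}(u+v)\big)(u-v)\,dv\ge1.
\end{align}
Under the coupling of Proposition~\ref{prop:reflect}, the substitution $y=u+\kappa(u+v)$ bounds this integral by $\kappa^{-2}G_i((1+2\kappa)u)$. It follows that $\P(\alpha_x<u)\le\P(r_i\le(1+2\kappa)u)$, and so $\E[r_i]\le(1+2\kappa)\E[\alpha_x]$. Comparing \eqref{eq:upper} with \eqref{eq:dual} completes the proof.
\end{proof}

\subsection{Ring and Line Networks}\label{sec:ring}
In ring and line networks, information travels at an almost constant speed, and we can find the best policy to first order. We begin with the ideal case of speed exactly $1$.

Let $P\subset\mathbb R^2$ be a nonempty, locally finite set of points $(z,t)$, invariant under translation by $(n,0)$ and by $(0,T)$, with $\nu$ points per period. A point $p=(z_p,t_p)$ informs the cone $\Gamma_p=\{(z,t):t\ge t_p+|z-z_p|\}$. The ideal age is
\begin{align}
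\tilde\Delta(z,t)=t-\max\{t_p:p\in P,\ (z,t)\in\Gamma_p\}.
\end{align}
Order $P$ by time, breaking ties by position, and write $q\succ p$ if $q$ comes later. The cells $V_p=\Gamma_p\setminus\bigcup_{q\succ p}\Gamma_q$ partition the plane, and $\tilde\Delta=t-t_p$ on $V_p$.

Call $q$ a \emph{child} of $p$ if $q$ lies in the interior of $\Gamma_p$, and in no cone $\Gamma_{q'}$ with $q'\succ p$ and $q'\ne q$. A point is a child of at most one point. By periodicity, the number $k_p$ of children of $p$ has average at most $1$.

Move $p$ to the origin, and put
\begin{align}
f(z)=\min_{q\succ p}\big(t_q+|z-z_q|\big),\quad F(z)=\max\{f(z),|z|\}.
\end{align}
Then $V_p=\{(z,t):|z|\le t<F(z)\}$. Both $f$ and $F$ are piecewise linear with slopes $\pm1$. The set $\{f>|z|\}$ is an interval around $0$, since $f(z)-z$ is nonincreasing and $f(z)+z$ is nondecreasing. It is bounded because of the periodic copies of $p$. A local minimum of $f$ in this interval is the vertex of the only cone that attains $f$ there, and so it is a child of $p$. The only other possible local minima of $F$ are the two ends of the interval. Therefore, $F$ has at most $2k_p+4$ linear pieces. The first lies on the line $t=-z$, and the last lies on $t=z$.

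Fix $c>0$. Since $F(z)\ge|z|$, dropping the range $|z|>c$ gives
\begin{align}
\iint_{V_p}(t-c)\,dt\,dz&=\frac12\int_{\mathbb R}\big[(F-c)^2-(|z|-c)^2\big]dz\nonumber\\
&\ge\frac12\int_{-c}^c(F-c)^2dz-\frac{c^3}3.\label{eq:cell}
\end{align}
A piece that occupies a length $l$ of $[-c,c]$ contributes at least $l^3/12$ to the last integral. The first and last pieces contribute $l^3/3=\frac12(2l)^3/12$, because their lines meet the level $c$ at $z=\mp c$. Give these two pieces weight $1/2$ and value $2l$, and give the others weight $1$ and value $l$. The total weight is at most $2k_p+3$, and the weighted sum of the values is $2c$. By Jensen's inequality,
\begin{align}
\int_{-c}^c(F-c)^2dz\ge\frac{(2c)^3}{12(2k_p+3)^2}.
\end{align}
The function $(2k+3)^{-2}$ is convex and decreasing, so its average over the cells is at least $1/25$. Summing \eqref{eq:cell} over one period shows that the average of $\tilde\Delta$ is at least $c-\frac8{25}c^3\nu/(nT)$. The choice $c^2=25nT/(24\nu)$ gives the following.

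\begin{proposition}\label{prop:ideal}
The average of $\tilde\Delta$ over one period is at least $\frac5{3\sqrt6}\sqrt{nT/\nu}$.
\end{proposition}

\begin{thm}\label{thm:ring}
Consider a ring or line network with $n$ nodes and link rate $\eta$ in each direction. Fix $\eta,\Lambda>0$ and let $n\to\infty$. Over all clairvoyant policies with $R^\pi\le\Lambda$, the infimum of $\frac1n\sum_iA_i^\pi$ and the infimum of $\max_iA_i^\pi$ are both
\begin{align}
\Big(\frac5{3\sqrt6}+o(1)\Big)\sqrt{\frac n{\eta\Lambda}}.
\end{align}
This value is attained asymptotically by $(1+o(1))\sqrt{2n\Lambda/(3\eta)}$ evenly spaced sensing nodes that sample periodically, with consecutive sensing nodes half a period apart. For the maximum, the positions are shifted by a uniformly random offset.
\end{thm}

\begin{proof}
Rescale time so that $\eta=1$. The line is a subnetwork of the ring. It is therefore enough to prove the lower bound for the node average on the ring, and the upper bound on the line.

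For the lower bound, fix $C>0$, and put $h=\sqrt{n/\Lambda}$ and $g=n^{1/3}$. Take $n$ and $T$ large. Extend the samples of $\pi$ in $[0,T]$ periodically to the plane. Add a periodic grid with spacing at most $Ch/2$ in each coordinate and at most $16\Lambda T/C^2$ points per period. The ideal age of the resulting set is at most $Ch$ everywhere.

The backward set of $x=(i,t)$ is an arc. Until it covers the ring, each of its ends advances as a unit rate Poisson process. Call $x$ \emph{bad} if one end has advanced by more than $u+g$ at some backward time $u\le Ch$. By Kolmogorov's inequality, this has probability at most $2Ch/g^2$. For $0\le t\le T$ and $|z-i|\le1/2$, we have
\begin{align}\label{eq:compare}
\tilde\Delta(z,t+g+1)\le\Delta_i(t)+g+1+Ch\,\mathbf 1\{x\text{ is bad}\}.
\end{align}
This is trivial if $x$ is bad or $\Delta_i(t)>Ch$. Otherwise, the sample $(j,s)$ held at $x$ has a periodic copy with $|i-j|\le t-s+g$, and the cone of that copy contains $(z,t+g+1)$.

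Inequality \eqref{eq:compare} holds however the samples depend on the links. Average it over one period, and apply Proposition~\ref{prop:ideal}. Then take expectations, use the convexity of $\nu^{-1/2}$, and let $T\to\infty$. This gives
\begin{align}
\frac1n\sum_iA_i^\pi\ge\frac5{3\sqrt6}\,\frac h{\sqrt{1+16/C^2}}-g-1-\frac{2C^2h^2}{g^2}.
\end{align}
The subtracted terms are $O(n^{1/3})$. Letting $n\to\infty$ and then $C\to\infty$ proves the lower bound.

For the upper bound, let $\omega$ be the smallest positive integer with $(n/(3\omega)+3)/(2\omega)\le\Lambda$, so that $\omega\sim\sqrt{n/(6\Lambda)}$. For an integer offset $\zeta$, put sensor $k$ at position $\zeta+3\omega k$, and let it sample at the times congruent to $k\omega$ modulo $2\omega$. Keep the sensors on the line and the nearest one beyond each end, and move the latter two to the end nodes. The sampling rate is at most $\Lambda$, and the number of sensors is asymptotic to $\sqrt{2n\Lambda/3}$.

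Consider a node whose distances to two consecutive sensors, before any move, are $x_1$ and $x_2=3\omega-x_1$. Let $\psi(y_1,y_2)$ be its time-average age if the packets of these two sensors arrive with constant delays $y_1$ and $y_2$. Put $x=\min\{x_1,x_2\}$. The nearer sensor alone gives an average age of $x+\omega$. The farther one lowers the age by $\omega$ for a time $2(x-\omega)^+$ in each period of length $2\omega$. Hence,
\begin{align}
\psi(x_1,x_2)=\omega+\min\{x,\omega\}.
\end{align}
The average of this expression over the $3\omega$ positions is $5\omega/3+O(1)$.

Let $\tau_1$ and $\tau_2$ be the times at which the backward set of the node reaches the two sensors. Each $\tau_k$ is a sum of at most $x_k$ independent unit exponential variables, and the joint law does not depend on the observation time. Thus, the average age of the node is at most $\E[\psi(\tau_1,\tau_2)]$. The function $\psi$ is nondecreasing, and adding $y$ to both arguments adds $y$ to its value. Therefore, $\E[\psi(\tau_1,\tau_2)]\le\psi(x_1,x_2)+O(\sqrt\omega)$. For any fixed $\zeta$, the node average is at most $5\omega/3+O(\sqrt\omega)$. If $\zeta$ is uniform on $\{0,\ldots,3\omega-1\}$, the same bound holds at every node.
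\end{proof}

For $\eta=1/2$ and $\Lambda=1$, the optimum is about $0.962\sqrt n$. Uniform Poisson sensing gives $\sqrt{\pi n/2}\approx1.253\sqrt n$ \cite{buyukates}. Thus, $O(\sqrt n)$ sensing nodes do more than preserve the order of the age, as found in \cite{views}. With the right spacing and phases, they are asymptotically as good as any use of all $n$ nodes, even a clairvoyant one.

\section{Conclusion}
We studied who should sense, and when, in gossip networks with multiple views of a source. In $\kappa$-reciprocal networks, sensing nodes that react only to their own ages compete with a clairvoyant scheduler. With a constant multiple of its sampling rate, they match its long-run ages at all sensing nodes within any factor above $1+\kappa$, and no causal policy can guarantee a factor below $1+\kappa$. We also gave a memoryless rule for sampling costs, and found an asymptotically optimal policy for ring and line networks. The best factor at equal sampling rates remains open. For reciprocal networks, our results place it between $2$ and $24$.

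\end{document}
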